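# Quaternion ICA With More Gaussian Sources Than Sensors From a Linear Number of Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many observations are needed for the independent component analysis (ICA) of large random quaternion Gaussian mixtures, including mixtures with more sources than sensors. We consider $n$ sensors and $m$ sources, with $n\le m\le\beta n$ for a fixed $\beta<11/10$. The model is noiseless, the mixing matrix has independent Gaussian entries, and the properness profiles are drawn independently from a law with a density that satisfies a small-ball condition. First, we give a polynomial-time algorithm which, from $T$ observations, estimates the columns of the mixing matrix with mean squared sine error $O(m/T+m^{-3/2})$. Second, we show that every estimator has error at least of order $\min(1,m/T)$. Thus, a number of observations proportional to $m$ is necessary and sufficient, even when no separation matrix exists. The algorithm recovers the subspace affected by the missing sensors from a polynomial identity of the quaternions. It also weights the observations by random complex phases. We prove that these weights allow the inverse of any bounded holomorphic matrix function of a Gaussian covariance to be estimated once the sample size is a large multiple of the squared Frobenius norm of that inverse.**

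***Index Terms*—Blind identification, independent component analysis (ICA), properness profile, quaternions, sample complexity, second-order statistics, underdetermined mixtures.**

## I. Introduction

Independent and identically distributed (i.i.d.) Gaussian observations carry no information beyond their second-order statistics (SOS). For real data, the SOS do not identify the ICA model. For complex data, they identify it when the circularity coefficients are distinct [2]. However, the strong uncorrelating transform writes every nondegenerate complex Gaussian vector with $n$ entries as a mixture of $n$ independent sources, so additional sources go unnoticed.

Vía, Palomar, Vielva, and Santamaría [1] showed that the quaternion case is richer. They proved that a full-column rank mixture is identifiable if and only if no two sources have rotationally equivalent *properness profiles*, and they observed that no strong uncorrelating transform exists. Their experiments indicate that accuracy depends on a balance between the sample size and the distances among the profiles, and that random profiles are favorable. They gave no finite-sample or global convergence guarantee.

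The practical question left by [1] is how many observations a tractable algorithm needs. The absence of an uncorrelating transform raises a second one: can such an algorithm handle more sources than sensors? We answer both for a class of random models that contains the one simulated in [1].

### A. Main Contributions of the Paper

Section III states the main results. For random mixtures with $n\le m\le\beta n$ and $\beta<11/10$, the optimal error is of order $\min(1,m/T)$ for large $m$ and all $T\le m^{5/2}$. It is attained in polynomial time without knowledge of the profiles. The same rate holds in probability for every $T$.

Two obstacles must be overcome. When $m>n$, the matrices that describe the SOS are not jointly diagonalizable. Moreover, when $T$ is proportional to $m$, their sampling errors have constant spectral norm, whereas the distances between neighboring profiles tend to zero. Perturbation bounds that compare the error with an eigenvalue gap are then uninformative.

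Section IV removes the first obstacle by using the fact that the square of a pure quaternion is real. It removes the second by a general result on randomly weighted sample covariances (Theorem 3). Section V analyzes the resulting algorithm.

### B. Relationship With Previous Works

The closest statistical result is due to Bi *et al.* [3]. They study the separation of Gaussian sources whose variances change across a fixed number of environments. For well-separated variance profiles in one, two, or more dimensions, they obtain sample sizes of order $m^2$, $m\log m$, and $m$, respectively. Thus, the benefit of high-dimensional profiles is already known. Our results concern a single i.i.d. record and include mixtures that cannot be inverted.

For square non-Gaussian mixtures, Vempala and Xiao [4] give a nearly linear sample bound for a recursive Fourier method. Auddy and Yuan [5] show that linear sample size is statistically optimal, while low-degree polynomial estimators need a nearly quadratic one.

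Underdetermined mixtures have been identified from several covariance matrices [6] and from higher-order statistics [7]. Generic overcomplete tensors with few slices can be decomposed by commuting extensions [9], [10] or by Koszul–Young flattenings [11]. To our knowledge, no previous polynomial-time method has been proved to learn a mixture with proportionally more sources than sensors from $O(n)$ observations.

Several ingredients have precedents:

- Extracting missing dimensions from the ranges of commutators follows Strassen [8] and Koiran [9]. Our source matrices do not commute, so a different identity is needed.
- Sums of squared residuals are used to find joint eigenvectors in [12], [13].
- Sums of inverse squared gaps govern edge localization for deformed Wigner matrices [14].
- Removing bias by complex randomization goes back at least to Stefanski [15].
- Appendix B uses an averaging argument of Aron and Globevnik [16].

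### C. Notation

The quaternion units are $e_0=1,e_1,e_2,e_3$. We identify $\mathbb H^n$ with $\mathbb R^{4n}$, and a quaternion matrix with the real matrix of its left action. The real matrix of $v\mapsto vq$ is $J(q)$. Real matrices will also be complexified, using a separate commuting imaginary unit $\iota$.

Superscripts $*$, $\mathrm T$, and $\mathrm H$ denote conjugate, transpose, and conjugate transpose. The spectral (or Euclidean), Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The $L^\kappa$ norm of a random variable is $\|\cdot\|_{(\kappa)}$. For nonzero quaternion vectors,

$$\sin^2(a,b)=1-\frac{|a^{\mathrm H}b|^2}{\|a\|^2\|b\|^2}.$$

Positive constants $c,C$ may change between occurrences, but never depend on $n$, $m$, or $T$.

## II. Preliminaries

### A. Properness Profiles

*Definition 1 (Properness Profile [1]):* The profile of a zero-mean, unit-variance quaternion variable $s$ is $\psi=(\psi_1,\psi_2,\psi_3)$, where $\psi_a=E\,se_as^*$.

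Each $\psi_a$ is pure and has modulus at most one. Hence $\psi$ can be viewed as a real $3\times3$ matrix in the cube $\mathcal K=[-1,1]^9$. The profile and the $4\times4$ real covariance of $s$ determine each other by an affine bijection. We write $\sigma(\psi)$ for the second singular value of $\psi$.

*Definition 2 (Profile Distance):* For $\psi,\phi\in\mathbb R^9$,

$$d(\psi,\phi)^2=\min_{|q|=1}\sum_{a=1}^3|\psi_aq-q\phi_a|^2. \tag{1}$$

This is the Euclidean distance between the rotation orbits of $\psi$ and $\phi$. It is computed by a $4\times4$ eigenvalue problem.

### B. Second-Order Statistics

Let $\Sigma$ be the real covariance of a zero-mean vector $x\in\mathbb H^n$. Then

$$K_a=E\,xe_ax^{\mathrm H}=\sum_{b=0}^3J(e_ae_b)\,\Sigma\,J(e_b)^{\mathrm T},\qquad a=0,\ldots,3. \tag{2}$$

Here $K_0$ is the quaternion covariance, and $K_1,K_2,K_3$ are the complementary covariances multiplied by $e_1,e_2,e_3$. Note that $\Sigma\preceq K_0$. The last expression in (2) also defines $K_a$ for a complex matrix $\Sigma$.

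### C. Probabilistic Tools

Besides scalar Chernoff bounds and Gaussian concentration for Lipschitz functions, we use the following standard facts. In the first two, $x_t\in\mathbb R^p$ are i.i.d. $N(0,\Sigma)$ with $\|\Sigma\|\le2$.

- **F1** [17]: $E\|[x_1,\ldots,x_p]\|^{2l}\le(C(p+l))^l$. A standard Gaussian matrix with dimensions $O(m)$ has norm at most $C\sqrt m$, except with probability $Ce^{-cm}$.
- **F2:** Let $w_t$ be i.i.d. complex weights, independent of the data, with $Ew_t=1$ and $|w_t|\le2$. For $0<\rho\le1$,
$$\Pr\Big(\max_{t\le T}\Big\|\frac1T\sum_{u\le t}(w_ux_ux_u^{\mathrm T}-\Sigma)\Big\|\ge\rho\Big)\le Ce^{Cp-c\rho^2T}.$$
This is the maximal Bernstein inequality applied on a net of the sphere [17].
- **F3** [18, Ch. 5]: A polynomial $f$ of degree $l$ in Gaussian variables satisfies $\|f\|_{(\kappa)}\le C_\kappa^l\|f\|_{(1)}$.
- **F4** [19]: Martingale differences satisfy $\|\sum_t\xi_t\|_{(\kappa)}^2\le C_\kappa\sum_t\|\xi_t\|_{(\kappa)}^2$ for $\kappa\ge2$.

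## III. ICA Problem and Sample Complexity

### A. Problem Formulation

We observe $T$ independent copies of

$$x=As,\qquad A=[a_1,\ldots,a_m]\in\mathbb H^{n\times m}. \tag{3}$$

Given their profiles $\psi_k=(\psi_{k1},\psi_{k2},\psi_{k3})$, the sources $s_k$ are independent, zero-mean, unit-variance, and Gaussian. The number $m$ is known. The matrix and the profiles are unknown, and are drawn once as follows.

- **A1:** $n\le m\le\beta n$, where $1\le\beta<11/10$ is fixed. The real components of the entries of $A$ are i.i.d. $N(0,1/4)$.
- **A2:** The profiles are i.i.d. and independent of $A$. Their fixed law $\mu$ has a density on $\mathbb R^9$ and gives mass at most $Ct^{15/2}$ to every ball of radius $t$.

*Lemma 1:* Assumption A2 holds for every bounded density. It also holds for the random profiles of [1, Sec. V-B], where the real source covariance is $BB^{\mathrm T}/\operatorname{Tr}(BB^{\mathrm T})$ and $B\in\mathbb R^{4\times4}$ is standard Gaussian.

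*Proof:* The first claim is immediate. For the second, $W=BB^{\mathrm T}$ has a density. Suppose that $W/\operatorname{Tr}W$ is within a small distance $t$ of a trace-one matrix $W^0$. By symmetry, assume $W^0_{11}\ge1/4$. Given $W_{11}$, every other entry of $W$ is then confined to an interval of length $h=CtW_{11}$.

The three variables $W_{1j}/\sqrt{W_{11}}$, $j>1$, are independent standard Gaussians, and contribute a factor $C(t\sqrt{W_{11}})^3$. The Schur complement $W'$ of $W_{11}$ is an independent $3\times3$ Wishart matrix, with density at most $C(\det W')^{-1/2}$. Write this determinant as the product of the Cholesky pivots, and integrate over $W'_{33},W'_{22},W'_{11}$ in turn. Each integral contributes $C\sqrt h$, and the off-diagonal entries contribute $h^3$. The total is at most $Ct^{15/2}EW_{11}^6$. ■

To account for the permutation and quaternion scale ambiguities, we measure the error of an estimate with nonzero columns by

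$$\mathcal L=\min_\pi\frac1m\sum_{k=1}^m\sin^2(\hat a_{\pi(k)},a_k). \tag{4}$$

All probabilities include the draw of the model unless otherwise stated.

### B. Necessary and Sufficient Number of Observations

*Theorem 1 (Achievability):* Assume A1 and A2. There is $\gamma_0=\gamma_0(\beta,\mu)>0$ such that Algorithm 1, with any fixed threshold $0<\gamma\le\gamma_0$, satisfies

$$E\mathcal L\le C\Big(\frac mT+m^{-3/2}\Big),\qquad \Pr\Big(\mathcal L\ge u\frac mT\Big)\le C\Big(\frac1u+m^{-1/2}\Big) \tag{5}$$

for all $T$ and all $u>0$, where $C=C(\beta,\mu,\gamma)$. Its cost is polynomial in $m$ and $T$.

*Proof:* See Section V. ■

*Theorem 2 (Converse):* Assume A1 and A2. For every estimator, even one that knows the profiles,

$$\Pr\big(\mathcal L\ge c\min(1,m/T)\big)\ge1-Ce^{-cm}, \tag{6}$$

where $c,C$ depend only on $\beta$ and $\mu$.

*Proof:* See Appendix C. ■

*Corollary 1:* Under A1 and A2, for large $m$ and $Cm^{-3/2}\le\varepsilon\le c$, the number of observations needed for $E\mathcal L\le\varepsilon$ is of order $m/\varepsilon$. This holds with or without a polynomial-time restriction.

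*Proof:* Combine (5) and (6). ■

*Remark 1:* The case $m=n$ covers the random-profile model of [1]. The ratio $11/10$ comes from a dimension count in Appendix A, and we do not claim that it is optimal.

## IV. ICA Algorithm for Underdetermined Quaternion Mixtures

### A. Recovery of the Subspace Affected by the Missing Sensors

Assume first that the SOS are known. Put $r=m-n$, $D_a=\operatorname{diag}(\psi_{1a},\ldots,\psi_{ma})$, and

$$V^{\mathrm H}=K_0^{-1/2}A=[v_1,\ldots,v_m].$$

Let $U\in\mathbb H^{m\times r}$ be an orthonormal basis of $\ker A$, so that $VV^{\mathrm H}+UU^{\mathrm H}=I$. For $a=1,2,3$, define

$$N_a=K_0^{-1/2}K_aK_0^{-1/2}=V^{\mathrm H}D_aV,\qquad X_a=V^{\mathrm H}D_aU. \tag{7}$$

Then

$$N_aV^{\mathrm H}=V^{\mathrm H}D_a-X_aU^{\mathrm H}. \tag{8}$$

Thus $N_av_k=v_k\psi_{ka}$ holds up to a vector in the range of $X_a$. Although $X_a$ is unknown, its range can be found from the SOS.

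*Lemma 2:* For $a\ne b$, let $F_{ab}=N_b^2N_a-N_aN_b^2$ and $Y_b=V^{\mathrm H}D_b^2U$. Then

$$F_{ab}=Y_bX_a^{\mathrm H}+X_aY_b^{\mathrm H}-X_b(N_aX_b)^{\mathrm H}-(N_aX_b)X_b^{\mathrm H}, \tag{9}$$

where $N_aX_b=V^{\mathrm H}D_aD_bU-X_aU^{\mathrm H}D_bU$.

*Proof:* Since $D_b$ is skew-Hermitian, $N_b^2=V^{\mathrm H}D_b^2V+X_bX_b^{\mathrm H}$. Expand the commutator using $VV^{\mathrm H}=I-UU^{\mathrm H}$. The term $V^{\mathrm H}(D_b^2D_a-D_aD_b^2)V$ vanishes because $D_b^2$ is real and diagonal. The remaining terms give (9), and the last identity follows from (8). ■

For a square matrix $M$, let $\Pi_\gamma(M)$ be the spectral projector associated with its eigenvalues of modulus less than $\gamma$. With $\{a,b,b'\}=\{1,2,3\}$, define

$$Q_a=\Pi_\gamma\big(\Pi_\gamma(F_{ab}^2)+\Pi_\gamma(F_{ab'}^2)\big),\qquad P=\Pi_\gamma(Q_1+Q_2+Q_3). \tag{10}$$

The first operation intersects the ranges of two commutators. The second removes the three resulting subspaces. For a trial profile $\phi\in\mathcal K$, set

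$$H(\phi)=\begin{bmatrix}P(N_1-J(\phi_1))\\P(N_2-J(\phi_2))\\P(N_3-J(\phi_3))\end{bmatrix},\qquad L(\phi)=H(\phi)^{\mathrm T}H(\phi). \tag{11}$$

We compare $H(\phi)$ with the real-linear operator $\mathcal D_\phi y=(D_ay-y\phi_a)_{a=1}^3$ on $\mathbb H^m$. This operator has one $12\times4$ block for each source. By (1), the smallest singular value of block $k$ is $d(\psi_k,\phi)$.

*Lemma 3:* Under A1 and A2, there are $c,\gamma_0>0$ such that the following statements hold with probability at least $1-Ce^{-cm}$, for every $\gamma\le\gamma_0$. The event depends only on $\ker A$ and the profiles.

1. Every argument of $\Pi_\gamma$ in (10) is symmetric, with spectrum in $\{0\}\cup[2\gamma_0,C]$. The matrix $P$ is the orthogonal projector onto the complement of the range of $[X_1,X_2,X_3]$.
2. For all $\phi\in\mathcal K$ and $j\le4n$, the $j$th smallest eigenvalue $\lambda_j(\phi)$ of $L(\phi)$ is at least $c$ times that of $\mathcal D_\phi^{\mathrm T}\mathcal D_\phi$.

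*Proof:* See Appendix A. ■

On this event, (8) shows that a unit quaternion $q$ attaining $d(\psi_k,\phi)$ satisfies

$$\|H(\phi)v_kq\|\le d(\psi_k,\phi)\|v_k\|. \tag{12}$$

Consequently, $L(\phi)$ is singular exactly when $\phi$ is rotationally equivalent to a source profile.

### B. Phase-Weighted Covariance Estimates

Draw independent phases $\vartheta_t$ with density $(1+\cos\vartheta)/(2\pi)$, and put $w_t=2e^{\iota\vartheta_t}$. Then $Ew_t=1$ and $Ew_t^l=0$ for all $l\ge2$. Hence every function $g$ holomorphic near the disk $|w|\le2$ satisfies

$$Eg(w_t)=g(0)+g'(0). \tag{13}$$

We estimate the real covariance by the complex matrix

$$\hat\Sigma=\frac1T\sum_{t=1}^Tw_tx_tx_t^{\mathrm T}. \tag{14}$$

By (13), the nonlinear effects of each observation average to zero. This leads to the following result, which does not involve the ICA model.

*Theorem 3 (Phase-Weighted Inversion):* Let $x_t\in\mathbb R^p$ be i.i.d. $N(0,\Sigma)$, with $\|\Sigma\|\le2$, and let $0<\rho\le1$. Let $\Phi$ be a holomorphic map from $\{\Sigma'\in\mathbb C^{p\times p}:\|\Sigma'-\Sigma\|<\rho\}$ to $\mathbb C^{p\times p}$, with $\|\Phi\|\le1$. Assume that $R=\Phi(\Sigma)^{-1}$ exists.

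For every integer $j\ge1$ and $0<\varepsilon\le1/2$, there are $c,C$ depending only on $j,\varepsilon$ with the following property. If $\|R\|_F^2\le c\rho^2T$, there is an event $\mathcal E$ on which $\hat R=\Phi(\hat\Sigma)^{-1}$ exists and $\|\hat R-R\|_F\le\varepsilon\|R\|_F$, and

$$\Pr(\mathcal E^c)\le C\Big(\frac{\|R\|^2}{\rho^2T}\Big)^j,\qquad E\big[\|\hat R-R\|_F^2\mathbf 1_{\mathcal E}\big]\le C\frac{\|R\|_F^4}{\rho^2T}. \tag{15}$$

*Proof:* See Appendix B. ■

*Remark 2:* For fixed $\rho$, a spectral-norm perturbation argument would require $T\ge Cp\|R\|^2$. In our application, both $\|R\|^2$ and $\|R\|_F^2$ are typically of order $m$. Theorem 3 therefore replaces a quadratic sample requirement by a linear one.

### C. Proposed Algorithm

The observations are split into two equal batches. From now on, $T$ denotes the size of each batch, which only changes the constants in Theorem 1. Define

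$$\omega=\min\{(T/m)^{1/2},m^{1/18}\},\qquad\tau=\omega\sqrt m/T,\qquad h=\sqrt\tau/\gamma. \tag{16}$$

Let $\mathcal N\subset\mathcal K$ be $\sqrt\tau/4$-separated in the distance $d$, with a point within $\sqrt\tau/2$ of every possible profile. Every profile can be rotated to upper triangular form. Thus $\mathcal N$ is obtained by greedily thinning a six-dimensional grid with $O(1+\tau^{-3})$ points.

**Algorithm 1: Phase-Weighted Quaternion ICA**

**Input:** Two batches of observations, the number $m$, and the threshold $\gamma$.

1. Compute the ordinary quaternion sample covariance $S$ of the first batch. Multiply the second batch by $S^{-1/2}$.
2. Form (14) from this second batch.
3. For each $\phi\in\mathcal N$, compute $\hat L(\phi)$ from $\hat\Sigma$ using the definitions of $K_a,N_a,F_{ab},P$, and $L$. Use the principal square root, and do not conjugate the transpose in (11).
4. Say that $\phi$ *passes* if the smallest singular value of $\hat L(\phi)+\tau I$ is at most $2\tau$. In that case, take a corresponding right singular vector. Normalize the longer of its real and imaginary parts to obtain $\hat v(\phi)\in\mathbb H^n$.
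5. Scan the passing points. Keep a point if its distance from all previously kept points exceeds $2h$.

**Output:** The columns $S^{1/2}\hat v(\phi)$ of the kept points, truncated or padded with arbitrary nonzero columns to length $m$. If an operation is undefined, output any such matrix.

Counting a dense matrix factorization as $O(m^3)$ operations, the cost for $T\ge m$ is $O(Tm^2+\tau^{-3}m^3+\tau^{-6})$. This is $O(m^{9/2})$ when $T$ is proportional to $m$.

## V. Performance Analysis

We now prove Theorem 1. Since $\mathcal L\le1$, we may assume that $m$ and $T/m$, and hence $\omega$, exceed any fixed constant.

### A. Spacing of the Profiles

Define the isolation of source $k$ by

$$g_k=\min\Big\{\sigma(\psi_k),\ \min_{l\ne k}d(\psi_k,\psi_l)\Big\},$$

and call the source *exceptional* if $\sigma(\psi_k)<m^{-2/3}$.

*Lemma 4:* Under A2, the expected number of exceptional sources is at most $Cm^{-2/3}$, and

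$$Eg_k^{-2}\le Cm^{4/9},\qquad E\big[g_k^{-4}\mathbf 1_{\{k\text{ not exceptional}\}}\big]\le Cm. \tag{17}$$

Moreover, with probability at least $1-Cm^{-2}$,

$$\sum_{l=1}^m\big(d(\psi_l,\phi)^2+\eta\big)^{-2}\le C(m+\eta^{-2})\qquad\text{for all }\phi\in\mathcal K,\ \eta>0. \tag{18}$$

*Proof:* A rotation orbit is covered by $Ct^{-3}$ balls of radius $t\le1$. The matrices of rank at most one in $\mathcal K$ are covered by $Ct^{-5}$ such balls. Thus A2 gives

$$\Pr(d(\psi_l,\phi)\le t)\le Ct^{9/2},\qquad\Pr(\sigma(\psi_l)\le t)\le Ct^{5/2}.$$

A union bound and integration of these tails give the first assertions. They also give $Ed(\psi_l,\phi)^{-4}\le C$.

For (18), put $t=m^{-0.23}$ and fix $\phi$. The probability that at least $j$ profiles lie within $t$ of $\phi$ is at most $(Cm^{-0.035})^j$. The sum of $d(\psi_l,\phi)^{-4}$ over the other profiles has mean at most $Cm$ and independent terms bounded by $m^{0.92}$. It is therefore at most $2Cm$, except with probability $\exp(-cm^{0.08})$.

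Choose a large constant $j$, and take a union bound over a $t/2$-net of $\mathcal K$. Moving $\phi$ by $t/2$ at most halves the distances that exceed $t$, and each remaining term in (18) is at most $\eta^{-2}$. ■

Until Section V-D, condition on the model and the first batch. The quantities in Section IV-A now refer to the prewhitened mixing matrix $S^{-1/2}A$, which has the same kernel as $A$. With probability at least $1-Cm^{-2}$, Lemma 3 and (18) hold, together with the standard bounds

$$\|K_0-I\|\le C\sqrt{m/T},\qquad\|S\|\le Cm,\qquad\min_k\|a_k\|^2\ge n/2. \tag{19}$$

We work on this event. Writing $\delta(\phi)=\min_kd(\psi_k,\phi)$, we obtain

$$c\delta(\phi)^2\le\lambda_1(\phi)\le\delta(\phi)^2,\qquad\|(L(\phi)+\eta I)^{-1}\|_F^2\le C(m+\eta^{-2}). \tag{20}$$

The projectors in (10) are contour integrals of resolvents over $|z|=\gamma$. By the gaps in Lemma 3, they are bounded and holomorphic under perturbations of norm less than $\gamma/2$. The inverse square root is bounded and holomorphic near $I$.

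By composition and Cauchy's estimates, there is therefore a constant $\rho_0>0$ such that $H(\phi)$ is a bounded, Lipschitz, holomorphic function of the covariance on $\|\Sigma'-\Sigma\|<\rho_0$. All bounds are uniform in $\phi$.

### B. Detection of the Profiles

Call $\phi$ *far* if $\delta(\phi)>h$. Reducing $\gamma_0\le1$ if necessary, (20) gives $\lambda_1(\phi)\ge4\tau$ at every far point. Let $N_{\rm err}$ be the number of far net points that pass, plus the number of sources whose nearest net point does not pass.

*Lemma 5:* There is an event $\Omega$ of conditional probability at least $1-Ce^{-cm}$ such that $E[N_{\rm err}\mathbf 1_\Omega]\le Cm\omega^{-36}$.

*Proof:* Put $\Lambda=\tau\sqrt m=\omega m/T\le1$. Choose $\rho=c\sqrt\Lambda\le\rho_0$ so that $H(\phi)$ changes by at most $\sqrt\Lambda/8$ on the ball of radius $\rho$. Let $\Omega=\{\|\hat\Sigma-\Sigma\|<\rho\}$. Since $\rho^2T$ is of order $\omega m$, F2 gives its probability.

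Let $L'$ be the value of $L(\phi)$ at any covariance in this ball. For a complex unit vector $v$,

$$\operatorname{Re}v^{\mathrm H}L'v\ge\|Hv\|^2-\frac{\sqrt\Lambda}4\|Hv\|-\frac\Lambda{64}\ge\frac{\lambda_1}2-\frac\Lambda{20}. \tag{21}$$

Thus no point with $\lambda_1\ge\Lambda$ passes on $\Omega$. Inequality (21) also shows that

$$\Phi(\Sigma')=\tfrac13(L'+\tau I)(L'+\Lambda I)^{-1}$$

is holomorphic and bounded by one. Its inverse is $3I+3(\Lambda-\tau)(L'+\tau I)^{-1}$. When $\lambda_1<\Lambda$, (20) gives

$$\|\Phi(\Sigma)^{-1}\|_F^2\le Cm,\qquad\|\Phi(\Sigma)^{-1}\|\le\frac{6\Lambda}{\lambda_1+\tau}.$$

Apply Theorem 3 with $j=36$ and a small constant $\varepsilon$. Except with probability $C\omega^{-36}(\tau/(\lambda_1+\tau))^{72}$,

$$\|(\hat L+\tau I)^{-1}-(L+\tau I)^{-1}\|\le\frac1{4\tau}. \tag{22}$$

Under (22), a point passes if $\lambda_1\le\tau/4$, and fails if $\lambda_1\ge4\tau$. The first case includes the net point nearest to each source, and the second includes the far points.

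Finally, at most $Cu^9$ net points lie within $u\sqrt\tau$ of a given profile, for $u\ge1$. Indeed, they can be rotated into a Euclidean ball of that radius while remaining $\sqrt\tau/4$-separated. Summing the failure probabilities over dyadic shells around the $m$ profiles proves the lemma. ■

### C. Accuracy of the Columns

Call source $k$ *isolated* if $g_k\ge C_0T^{-1/4}$, where $C_0$ is a large constant. Since $\tau\le T^{-1/2}$, this implies $g_k>6h$.

*Lemma 6:* If source $k$ is isolated and $d(\psi_k,\phi)\le h$, then

$$E\big[\sin^2(\hat v(\phi),v_k)\mathbf 1_{\{\phi\text{ passes}\}}\big]\le C\Big(\frac{m+g_k^{-4}}T+\frac\tau{g_k^2}\Big). \tag{23}$$

*Proof:* At $\phi=\psi_k$, block $k$ of $\mathcal D_\phi$ annihilates the real quaternions. On a pure unit quaternion $q$, its squared norm is $4\sum_a\|\psi_{ka}\times q\|^2\ge4\sigma(\psi_k)^2$. Rotating $\phi$ does not change the singular values. Thus, at the given $\phi$, the second smallest singular value of this block is at least $2\sigma(\psi_k)-h$. The singular values of all other blocks are at least $g_k-h$.

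Lemma 3 now gives $\lambda_2\ge cg_k^2$. Let $v_0$ be a real unit eigenvector of $L(\phi)$ for $\lambda_1$. By (12),

$$\sin^2(v_0,v_k)\le h^2/\lambda_2\le C\tau/g_k^2. \tag{24}$$

Put $\eta=\min(m^{-1/2},g_k^2)$, $R_\eta=(L+\eta I)^{-1}$, and $\hat R_\eta=(\hat L+\eta I)^{-1}$. By (20), $\|R_\eta\|_F^2\le C\eta^{-2}$. This is a sufficiently small multiple of $T$ because $T/m$ and $C_0$ are large.

Apply Theorem 3 to a constant multiple of $L+\eta I$, with radius $\rho_0$ and $j=1$. We obtain an event $\mathcal E$ on which $\|\hat R_\eta\|\le C/\eta$, and

$$\Pr(\mathcal E^c)+\eta^2E\big[\|\hat R_\eta-R_\eta\|_F^2\mathbf 1_{\mathcal E}\big]\le\frac C{\eta^2T}. \tag{25}$$

If $\phi$ passes, its unit singular vector $v$ satisfies $\|\hat Lv\|\le3\tau$. On $\mathcal E$, the identity $v=\eta\hat R_\eta v+\hat R_\eta\hat Lv$ gives

$$\|(I-\eta R_\eta)v\|\le\eta\|\hat R_\eta-R_\eta\|_F+C\tau/\eta. \tag{26}$$

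Since $\lambda_2\ge c\eta$, the eigenvalues of $I-\eta R_\eta$ on $v_0^\perp$ are bounded below by a constant. Thus (26) bounds the component of $v$ orthogonal to $v_0$, up to a constant. Taking the longer real or imaginary part and normalizing increases this component by at most $\sqrt2$. Combine (24)–(26) with $\tau^2\le1/T$ and $\eta^{-2}\le m+g_k^{-4}$. ■

### D. Overall Performance

*Proof of Theorem 1:* At most one kept point lies within $h$ of any given profile. Hence the list has at most $m$ points in addition to the far ones.

Suppose that source $k$ is isolated and its nearest net point passes. Some kept point then lies within $3h$ of $\psi_k$. That point is either within $h$ of $\psi_k$ or far, and different isolated sources give different points. Each far point can therefore suppress at most one isolated source and displace at most one more in the truncation. It follows that all but $2N_{\rm err}$ isolated sources have distinct output points within $h$ of their profiles.

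For an isolated source, let $\xi_k$ be the sum of $\sin^2(\hat v(\phi),v_k)$ over the passing points within $h$ of $\psi_k$. There are at most $C$ net points in this ball. For any other source, put $\xi_k=1$. In both cases, the conditional mean of $\xi_k$ obeys the bound in (23).

Since $a_k=S^{1/2}K_0^{1/2}v_k$ and $\|v_k\|\le1$, (19) implies

$$\sin^2(S^{1/2}\hat v,a_k)\le C\big(\sin^2(\hat v,v_k)+m/T\big).$$

Let $N_{\rm exc}$ count the exceptional sources. Outside an event of total probability $Cm^{-2}$, we have shown that

$$\mathcal L\le C\frac mT+\frac Cm\sum_{k\text{ not exceptional}}\xi_k+\frac{2N_{\rm err}+N_{\rm exc}}m. \tag{27}$$

Take expectations restricted to the complement of that event. By (17) and $\tau m^{4/9}\le m/T$, the second term has mean at most $Cm/T$. Also, $EN_{\rm exc}\le Cm^{-2/3}$. By Lemma 5 and (16), either $N_{\rm err}/m$ has mean at most $Cm/T$, or $N_{\rm err}$ has mean at most $C/m$. This proves the first bound in (5).

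For the second, apply Markov's inequality to the terms with mean $O(m/T)$. The remaining integer counts are zero except with probability $Cm^{-2/3}$. ■

## VI. Conclusion

For the random noiseless model A1–A2, quaternion Gaussian mixtures can be learned in polynomial time from an optimal, linear number of observations. This remains true when the number of sources exceeds the number of sensors by any fixed fraction below one tenth. Commutators reveal the effect of the missing sensors, and phase weighting makes it possible to resolve profiles whose distances are much smaller than the spectral norm of the sampling error.

The constants have not been optimized, and we make no claim about numerical performance at moderate dimensions. We do not determine the largest source-to-sensor ratio compatible with these guarantees, or the behavior of the maximum-likelihood iteration of [1].

## Appendix A: Proof of Lemma 3

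If $r=0$, then $F_{ab}=0$, $P=I$, and $V$ is unitary, so the result is immediate. Assume $r>0$, and let $U_l$ be row $l$ of $U$.

*Lemma 7:* Let $s\le11$, and let $M(\psi,\phi):\mathbb H^{1\times s}\to\mathbb R^{12}$ be real-linear, with entries that are fixed polynomials in $(\psi,\phi)$. Suppose that, for every $\phi\in\mathcal K$ and nonzero row $z$, there is $\psi\in\mathbb R^9$ for which $q\mapsto M(\psi,\phi)(qz)$ is injective on $\mathbb H$. Under A1 and A2, with probability at least $1-Ce^{-cm}$,

$$\sum_{l=1}^m\|M(\psi_l,\phi)(U_lY)\|^2\ge c\|Y\|_F^2\qquad\text{for all }\phi\in\mathcal K,\ Y\in\mathbb H^{r\times s}. \tag{28}$$

*Proof:* The kernel of $A$ has the same law as the range of an independent standard Gaussian matrix $G\in\mathbb H^{m\times r}$. On $\|G\|\le C\sqrt m$, it suffices to prove a lower bound $cm$ with $G$ in place of $U$ and $\|Y\|=1$. By A1, there is a fixed $\epsilon>0$ such that $11r\le(1-2\epsilon)m$.

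For a fixed unit row $z$ and a fixed $\phi$, some $4\times4$ minor of $q\mapsto M(\psi,\phi)(qz)$ is a nonzero polynomial in $\psi$. Its smallest singular value is therefore positive $\mu$-almost surely. It exceeds some positive threshold with probability at least $1-\epsilon/2$.

This singular value is uniformly Lipschitz in $(z,\phi)$. A finite cover and Hoeffding's inequality give the following event, of probability at least $1-Ce^{-cm}$: for every $(z,\phi)$, at least $(1-\epsilon)m$ profiles give a smallest singular value at least $c$. Condition on this event.

Fix $Y$ and $\phi$. Choose a unit vector $y$ such that $z=y^{\mathrm H}Y$ has unit norm. Then

$$G_lY=(G_ly)z+G_l(I-yy^{\mathrm H})Y.$$

The variables $G_ly$ are independent standard quaternion Gaussians, independent of the second terms. For small $t$, bounding their joint density gives

$$\Pr\Big(\sum_l\|M(\psi_l,\phi)(G_lY)\|^2\le4t^2m\Big)\le(Ct)^{4(1-\epsilon)m}.$$

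On $\|G\|\le C\sqrt m$, the square root of this sum is $C\sqrt m$-Lipschitz in $(Y,\phi)$. A net of mesh $ct$ has at most $(C/t)^{4sr+9}$ points. Since $sr\le(1-2\epsilon)m$, a sufficiently small constant $t$ makes the union bound exponentially small. ■

### A. The Projectors

Fix $\{a,b,b'\}=\{1,2,3\}$, and consider the eight words

$$1,\quad\psi_a,\quad\psi_b,\quad\psi_{b'},\quad\psi_b^2,\quad\psi_a\psi_b,\quad\psi_{b'}^2,\quad\psi_a\psi_{b'}.$$

Apply Lemma 7 to $M(z)=\sum_\alpha\psi_\alpha z_\alpha$, where $\psi_\alpha$ runs over these words. To check its hypothesis, take $\psi_i=t^{3^i}e_1$ for $i=1,2,3$. The eight words have distinct growth rates, so one nonzero term dominates as $t\to\infty$.

Consequently, the matrix formed by the eight corresponding blocks $D_\alpha U$ has singular values in $[c,C]$. Since $\|V^{\mathrm H}y\|$ is the distance from $y$ to the range of $U$, the same holds for the matrix formed by the seven blocks $V^{\mathrm H}D_\alpha U$ with nonempty words.

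By Lemma 2, $Z=[Y_b,X_a,X_b,N_aX_b]$ also has singular values in $[c,C]$, and $F_{ab}=ZOZ^{\mathrm H}$ for a signed permutation $O$. Hence the nonzero singular values of $F_{ab}$ lie in $[c,C]$. Its range is spanned by the blocks for $\psi_a,\psi_b,\psi_b^2,\psi_a\psi_b$.

The ranges of $F_{ab}$ and $F_{ab'}$ share only the block $X_a$. Suppose that a vector is within $t$ of both ranges. Subtracting its two approximants shows that all their unshared coefficients have norm at most $Ct$. The vector is therefore within $Ct$ of the range of $X_a$.

Thus the sum of the two complementary projectors has kernel $\operatorname{range}X_a$ and a constant spectral gap. For small $\gamma_0$, $Q_a$ projects onto this range. Finally, $\sum_aQ_a\succeq\sum_aX_aX_a^{\mathrm H}$, the two sums have the same range, and the latter has a constant gap. This proves the first assertion.

### B. The Eigenvalue Comparison

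Consider the eleven quaternion coefficients $z_{ab}$, where $1\le a\le3$, $0\le b\le3$, and $z_{11}=0$. Put

$$\zeta(\psi,z)=\Big(z_{a0}+\sum_{b=1}^3\psi_bz_{ab}\Big)_{a=1}^3,\qquad\Delta y=(\psi_ay-y\phi_a)_{a=1}^3.$$

Viewing $\Delta$ as a real $12\times4$ matrix, define

$$M(\psi,\phi)(z)=\big[\det(\Delta^{\mathrm T}\Delta)I-\Delta\operatorname{adj}(\Delta^{\mathrm T}\Delta)\Delta^{\mathrm T}\big]\zeta(\psi,z). \tag{29}$$

The matrix in brackets annihilates the range of $\Delta$. That range is exactly its kernel when $\Delta$ is injective. To apply Lemma 7, it is enough to find, for each $z\ne0$, some $\psi\in\mathbb R^9$ for which $(y,q)\mapsto\Delta y-\zeta(\psi,qz)$ is injective.

Replace $\psi$ by $t\psi$ and $y$ by $y/t$. If some $z_{ab}$ with $b\ge1$ is nonzero, also replace $q$ by $q/t$. It suffices to check the limit as $t\to\infty$. There are three cases.

- If $z_{ab}\ne0$ for some $b\ge1$ with $a\ne b$, take only $\psi_b$ nonzero. Component $a$ forces $q=0$, and component $b$ then forces $y=0$.
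- Otherwise, if some $z_{aa}\ne0$, take all entries of $\psi$ nonzero. Component one forces $y=0$ because $z_{11}=0$. Component $a$ then forces $q=0$.
- Otherwise, some $z_{a0}\ne0$, and the limit has components $\psi_ay-qz_{a0}$. Take only $\psi_b$ nonzero, with $b\ne a$, and argue as in the first case.

Thus (28) holds for (29).

Let $\mathcal W$ be the range of $[U,D_1U,D_2U,D_3U]$. The orthogonal projector onto $\mathcal W^\perp$ is $VPV^{\mathrm H}$. Given $v\in\mathbb H^n$, decompose

$$(\mathcal D_\phi Vv)_a=Uu_{a0}+\sum_{b=1}^3D_bUu_{ab}+f_a,\qquad f_a\perp\mathcal W.$$

The coefficients depend real-linearly on $v$, and $\|f\|=\|H(\phi)v\|$. Put $y=Vv-Uu_{11}$. Then $\mathcal D_\phi y$ has a decomposition with the same $f$ and with coefficient $(1,1)$ equal to zero.

Apply the bracketed matrix in (29) to each source coordinate of this decomposition. By (28), the eleven remaining coefficient vectors have total norm at most $C\|f\|$. Hence

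$$\|\mathcal D_\phi y\|\le C\|H(\phi)v\|,\qquad\|y\|\ge\|v\|.$$

The map $v\mapsto y$ is linear and injective. The Courant–Fischer theorem now proves the second assertion. ■

## Appendix B: Proof of Theorem 3

Write $f=\|R\|_F$, $\theta=f^2/(\rho^2T)$, and $\nu=1/(\rho T)$. Since $\|\Phi\|\le1$, we have $\|R\|\ge1$ and $p\le f^2$. Also,

$$\nu f^2=\theta\rho,\qquad\nu^2f^2=\theta/T,\qquad T^{-1}\le\nu\le T^{-1/2}. \tag{30}$$

All moment orders $\kappa\ge2$ below are bounded in terms of $j$. We take $\theta$ sufficiently small in terms of $j$ and $\varepsilon$. In particular, $T$ is large.

The proof replaces the population covariance by the observations, one at a time.

### A. Effect of One Observation

Fix $\Sigma'$ such that $\|\Sigma'-\Sigma\|\le\rho/4$ and $B=\Phi(\Sigma')^{-1}$ satisfies $\|B\|_F\le2f$. Put $\Sigma''=\Sigma'-\Sigma/T$. For a fresh observation $x$, define

$$\Delta(w)=\Phi(\Sigma''+wxx^{\mathrm T}/T)-\Phi(\Sigma').$$

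This is defined for $|w|\le2$ on $\mathcal X=\{\|x\|^2\le\rho T/16\}$, and $\Pr(\mathcal X^c)\le Ce^{-c\sqrt T}$. Suprema over $w$ below refer to this disk.

*Lemma 8:* There is an event $\mathcal G\subset\mathcal X$, determined by $x$, with $\Pr(\mathcal G^c)\le CT^{-j-3}$, on which the updated inverse exists and has the form $B+BZB$. Set $Z=0$ outside $\mathcal G$. For the random weight $w$ and all fixed unit vectors $u,v$,

$$\|u^{\mathrm H}Zv\|_{(\kappa)}\le C\nu,\qquad\|EZ\|\le C\nu^2f. \tag{31}$$

*Proof:* We proceed in three steps.

*1) Scalar increments.* Expand $u^{\mathrm H}\Phi(\Sigma''+Y)v$ into homogeneous polynomials $P_l(Y)$. Cauchy's estimate gives $|P_l(Y)|\le(2\|Y\|/\rho)^l$.

For $l\ge1$, take $p$ independent copies $x_i$ of $x$. Choose unimodular $\alpha_i$ such that $\alpha_i^lP_l(x_ix_i^{\mathrm T})\ge0$, and let $\zeta_i$ be independent uniform $l$th roots of unity. Averaging eliminates all mixed monomials, so

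$$\sum_i|P_l(x_ix_i^{\mathrm T})|=E_\zeta P_l\Big(\sum_i\zeta_i\alpha_ix_ix_i^{\mathrm T}\Big)\le\big(2\|[x_1,\ldots,x_p]\|^2/\rho\big)^l.$$

By F1 and F3,

$$\Big\|\sup_w|P_l(wxx^{\mathrm T}/T)|\Big\|_{(\kappa)}\le p^{-1}\big(C(p+l)\nu\big)^l.$$

For $l\le\log_2T$, (30) gives $C(p+l)\nu\le1/2$, so these bounds sum to at most $C\nu$. On $\mathcal X$, each later term is at most $4^{-l}$. Moreover, $\|\Delta(0)\|\le C\nu$. Therefore

$$\Big\|\mathbf 1_{\mathcal X}\sup_w|u^{\mathrm H}\Delta(w)v|\Big\|_{(\kappa)}\le C\nu.$$

Singular value decompositions and Minkowski's inequality now give, for fixed matrices $M_1,M_2$,

$$\Big\|\mathbf 1_{\mathcal X}\sup_w\|M_1\Delta(w)M_2\|_F\Big\|_{(\kappa)}\le C\nu\|M_1\|_F\|M_2\|_F. \tag{32}$$

*2) Invertibility.* Split a singular value decomposition as $B=B_1B_2$, giving each factor the square roots of the singular values. Then $\|B_i\|_F^2=\|B\|_*\le2f^2$. Put $\Xi(w)=B_2\Delta(w)B_1$.

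Call an index large if its singular value exceeds $b=(\rho^2T)^{1/4}$. The large singular values sum to at most $4f^2/b$. By (32), the part of $\Xi$ with a large row or column index has Frobenius norm, maximized over $w$, bounded in $L^\kappa$ on $\mathcal X$ by

$$C\nu f^2b^{-1/2}\le CT^{-1/8}.$$

With $\kappa=8(j+3)$, this part exceeds $1/4$ with probability at most $CT^{-j-3}$.

The spectral norm of the remaining block, maximized over $w$, has mean at most $C\theta$ on $\mathcal X$, again by (32). By Cauchy's estimate, it is Lipschitz in $x\in\mathcal X$ with constant

$$Cb\,\frac{\sqrt{\rho T}}{\rho T}=CT^{-1/4}.$$

Extend it to $\mathbb R^p$ with the same Lipschitz constant. The median of the extension is at most $1/8$. By Gaussian concentration, it exceeds $1/4$ with probability at most $Ce^{-c\sqrt T}$.

We can thus take $\mathcal G=\mathcal X\cap\{\sup_w\|\Xi(w)\|\le1/2\}$. On this event, the updated inverse is $B_1(I+\Xi)^{-1}B_2=B+BZB$, where

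$$Z=-\Delta+\Delta B_1(I+\Xi)^{-1}B_2\Delta.$$

By (32) and Hölder's inequality, $\|u^{\mathrm H}Zv\|_{(\kappa)}\le C(\nu+\nu^2f^2)\le C\nu$.

*3) Mean increment.* On $\mathcal G$, (13) gives $E_wZ=Z(0)+Z'(0)$. Write $\Delta_0=\Delta(0)$ and $B_0=\Phi(\Sigma'')^{-1}$. Then $\|B_0\|\le4f$, and

$$Z(0)=-\Delta_0+\Delta_0B_0\Delta_0,\qquad Z'(0)=-(I-\Delta_0B_0)\Delta'(0)(I-B_0\Delta_0).$$

Here $\Delta'(0)=D\Phi(\Sigma'')[xx^{\mathrm T}]/T$, where $D\Phi$ is the derivative. These expressions make sense for every $x$. Taylor's formula gives $\|E\Delta'(0)+\Delta_0\|\le C\nu^2$.

The first-order terms therefore cancel, and the unrestricted mean of $Z(0)+Z'(0)$ has norm at most $C\nu^2f$. Restricting to $\mathcal G$ changes this mean by at most

$$C\nu E[(1+\|x\|^2)\mathbf 1_{\mathcal G^c}]\le C\nu pT^{-2}\le C\nu^2.$$

This proves (31). ■

As in (32), the first bound in (31) implies

$$\big\|\|M_1ZM_2\|_F\big\|_{(\kappa)}\le C\nu\|M_1\|_F\|M_2\|_F,\qquad\|\operatorname{Tr}(MZ)\|_{(\kappa)}\le C\nu\|M\|_*. \tag{33}$$

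### B. Accumulation Over the Observations

Define

$$\Sigma_t=\Sigma+\frac1T\sum_{u\le t}(w_ux_ux_u^{\mathrm T}-\Sigma),$$

so that $\Sigma_T=\hat\Sigma$. Starting from $R_0=R$, update $R_t$ using Lemma 8 with $\Sigma'=\Sigma_{t-1}$. Freeze $R_t$ after the first step at which $\mathcal G$ fails, $\|\Sigma_t-\Sigma\|>\rho/4$, or $\|R_t-R\|_F>\varepsilon f$.

Let $\mathcal E$ be the event that none of these occurs. On $\mathcal E$, we have $R_T=\hat R$. By Lemma 8 and F2, the first two causes of stopping have total probability at most $C(\rho^2T)^{-j}$. It remains to control the third.

Condition on the past at an active step. Put $B=R_{t-1}$, $\Gamma=B^{\mathrm H}B$, and $Y=BZB$. Since $f/2\le\|B\|_F\le2f$,

$$\frac{f^2}{4\sqrt p}\le\|\Gamma\|_F\le4f^2,\qquad\nu^2f^4\le C\nu f\|\Gamma\|_F. \tag{34}$$

The increment of $\Gamma$ is $B^{\mathrm H}Y+Y^{\mathrm H}B+Y^{\mathrm H}Y$. By (33) and (34), its Frobenius norm has conditional $L^{2j}$ norm at most $C\|\Gamma\|_F/\sqrt T$.

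Its conditional mean has Frobenius norm at most $C\|\Gamma\|_F/T$. For the first two terms, this follows from (31). For the third, (33) gives $E\|Yv\|^2\le C\nu^2f^2\|Bv\|^2$, and hence

$$0\preceq E\,Y^{\mathrm H}Y\preceq(C/T)\Gamma.$$

In a Hilbert space,

$$\|a+b\|^{2j}\le\|a\|^{2j}+2j\|a\|^{2j-2}\operatorname{Re}\langle a,b\rangle+C\big(\|a\|^{2j-2}\|b\|^2+\|b\|^{2j}\big).$$

Applying this at each step yields

$$E\|R_t^{\mathrm H}R_t\|_F^{2j}\le(1+C/T)^t\|R^{\mathrm H}R\|_F^{2j}\le C(\|R\|f)^{2j}. \tag{35}$$

Finally, the increment of $\|R_t-R\|_F^2$ is

$$2\operatorname{Re}\operatorname{Tr}\big(B(B-R)^{\mathrm H}BZ\big)+\|Y\|_F^2. \tag{36}$$

Hölder's inequality for Schatten norms gives $\|B(B-R)^{\mathrm H}B\|_*\le f\|\Gamma\|_F$. Thus the conditional mean of (36) is at most $C\nu^2f^4=C\theta f^2/T$. Summation proves the second bound in (15).

The conditional $L^{2j}$ norm of (36) is at most $C\nu f\|\Gamma\|_F$. By (35) and F4, the sum of the centered increments has $L^{2j}$ norm at most

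$$C\sqrt T\,\nu f^2\|R\|=Cf^2\frac{\|R\|}{\rho\sqrt T}.$$

Take $\theta$ small enough that the conditional means sum to at most $\varepsilon^2f^2/2$. Markov's inequality bounds the probability of $\|R_T-R\|_F>\varepsilon f$ by $C(\|R\|^2/(\rho^2T))^j$. Because the process is frozen after stopping, this event contains the third cause of stopping. ■

## Appendix C: Proof of Theorem 2

We may assume that $m$ is large. Fix a source $k$. Reveal to the estimator all profiles, all columns other than $a_k$, and all $T$ values of $s_k$. The remaining observations are

$$a_ks_k[t]+\zeta[t],$$

where the interference $\zeta[t]$ is i.i.d. Gaussian with a known real covariance $\Sigma_k$.

Since $\mu$ has a density, there is $c_0>0$ such that a source has real covariance at least $c_0I$ with probability at least $0.99$. Except with probability $Ce^{-cm}$, we can select $n'=\lceil0.9n\rceil$ such sources different from $k$.

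Their mixing submatrix $A'$ has smallest singular value at least $c\sqrt n$, with a similar failure probability. Indeed, $\Pr(\|A'y\|\le t\sqrt n)\le(Ct)^{4n}$ for each unit $y$, and F1 permits a net with $(C/t)^{4n'}$ points. Since $\Sigma_k\succeq c_0A'A'^{\mathrm H}$, at most $0.4n$ eigenvalues of $\Sigma_k$ are smaller than $cm$.

Let $\mathcal Z$ be the orthogonal complement of the right quaternion span of the corresponding eigenvectors. Its real dimension is at least $2.4n$. Reveal also the component of $a_k$ orthogonal to $\mathcal Z$.

Right multiplication by $s_k[t]$ preserves $\mathcal Z$, which lies in the spectral subspace where $\Sigma_k\succeq cmI$. The Gaussian prior and linear observations therefore give a Gaussian posterior on $\mathcal Z$, with precision at most

$$\Big(4+\frac Cm\sum_t|s_k[t]|^2\Big)I.$$

Except with probability $Ce^{-cm}$, the sum is at most $C(T+m)$. The posterior covariance is then at least $c\alpha I$, where $\alpha=\min(1,m/T)$.

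Fix any output column $\hat a_l$. The part of $\mathcal Z$ orthogonal to $\hat a_l\mathbb H$ has real dimension at least $2n$. Bounding the posterior density on a $2n$-dimensional subspace of it gives

$$\Pr\big(\operatorname{dist}(a_k,\hat a_l\mathbb H)^2\le c'\alpha n\ \big|\ \text{data and revealed variables}\big)\le(Cc')^n\le e^{-n}$$

for a small constant $c'$. Also, $\|a_k\|^2\le2n$ except with probability $Ce^{-cm}$. A union bound over the $m^2$ pairs $(k,l)$ shows that $\sin^2(\hat a_l,a_k)\ge c\alpha$ for all of them, with probability at least $1-Ce^{-cm}$. This implies (6). ■

## References

[1] J. Vía, D. P. Palomar, L. Vielva, and I. Santamaría, "Quaternion ICA from second-order statistics," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[2] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

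[3] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[4] S. S. Vempala and Y. Xiao, "Max vs min: Tensor decomposition and ICA with nearly linear sample complexity," in *Proc. COLT*, 2015.

[5] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[6] L. De Lathauwer and J. Castaing, "Blind identification of underdetermined mixtures by simultaneous matrix diagonalization," *IEEE Trans. Signal Process.*, vol. 56, no. 3, 2008.

[7] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[8] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

[9] P. Koiran, "On the uniqueness and computation of commuting extensions," *Linear Algebra Appl.*, 2024.

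[10] P. Koiran, "An efficient uniqueness theorem for overcomplete tensor decomposition," in *Proc. SODA*, 2025.

[11] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," preprint, 2024.

[12] B. Li, J. Lu, and Z. Yu, "Vector-wise joint diagonalization of almost commuting matrices," arXiv:2205.15519, 2022.

[13] A. Cerjan, T. A. Loring, and F. Vides, "Quadratic pseudospectrum for identifying localized states," *J. Math. Phys.*, vol. 64, 2023.

[14] J. O. Lee and K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," *Probab. Theory Related Fields*, vol. 164, 2016.

[15] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[16] R. M. Aron and J. Globevnik, "Analytic functions on $c_0$," *Rev. Mat. Univ. Complut. Madrid*, vol. 2, 1989.

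[17] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[19] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
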